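# A Short Proof of a Corrected Balancing Bound for Ill-Posed Problems in $l^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary analysis of the balancing principle of Bauer and Munk for spectral cut-off in $l^p$, $0<p<\infty$, under Gaussian white noise. It rests on one inequality that holds for every realization of the noise. Their main theorem is false in the generality in which it is printed, as two examples show. We prove its bound, with their threshold, for singular values satisfying a doubling condition and for Hölder or logarithmic rates. With a modified threshold the doubling condition is unnecessary. Both results follow from an error bound that needs neither restriction.

**AMS-Classification:** 47A52, 65J22, 62G05

**Keywords:** Balancing principle, oracle inequality, spectral cut-off, $l^p$-spaces

## 1 Introduction

Consider a linear equation
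$$Ax=y^0 \tag{1}$$
with a compact operator $A$ and data $y^\delta=y^0+\delta\xi$. A regularization method supplies approximations $x_1^\delta,\dots,x_N^\delta$, and one of them has to be selected without knowing the smoothness of $x$. Lepskij's balancing principle [1] does so by comparing the approximations with each other. For inverse problems in Hilbert spaces see [2] and [3], and for an abstract formulation see [4].

Bauer and Munk [5] introduced a version for metric spaces in which each approximation is compared only with nearby ones. Let $\hat x$ be the selected approximation and $r(\delta)$ the optimal rate. Their main theorem [5, Theorem 20] asserts, for spectral cut-off and Gaussian white noise, that
$$\mathbb E\|x-\hat x\|_p^k\le C\Big(r(\delta)\ln\frac1{r(\delta)}\Big)^k \tag{2}$$
when the threshold is $\kappa_N=2C_k^{1/k}\sqrt{\ln 2N}$. Here $C_k$ is the $k$-th absolute moment of a standard Gaussian. The left side is printed there with exponent $p$. We read this as $k=p$, and prove our upper bounds for all $k>0$.

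**This assertion cannot be proved verbatim, because it is false.** It fails for exponentially decaying singular values (Example 14) and for some irregular rates (Example 15). The argument in [5] does not close: inserting its Lemma 19 into its Theorem 15 leaves the unbounded term $N^2e^{-\sqrt{\ln 2N}}$.

Our aim is a short proof of what is true. Theorem 11 bounds the error under the assumptions of [5] alone, and Corollary 12 deduces (2) under explicit conditions. For $k=p\ge2$, the threshold $\kappa_N$ and the exact noise size, Theorem 11 is sharp up to a constant factor and a constant in an exponent (Proposition 13). We also recover the metric space results of [5] with no added hypothesis (Theorem 9).

The usual proofs apply a deterministic lemma on an event where all noise terms are small, and treat the complement separately. In [5] the complement requires a second chaining argument, the Cauchy–Schwarz inequality, a bound for expected Gaussian maxima and Borell's inequality; the last step is then referred to [3]. We use none of these. The reason is that if the rule stops late, the comparison that failed exhibits a noise term which bounds the noise at the stopping index. The $l^p$ result then needs just one tail estimate, which we prove directly.

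Several ingredients have earlier sources. The geometric chain in Lemma 8 is from [5]. Examining the failed comparison next to the selected index is a familiar step in analyses of Lepskij's method, see e.g. [6]. Remainders measuring the excess of the noise over a threshold are used, for other selection rules, by Cavalier and Golubev [7] and by Goldenshluger and Lepski [8]. Lemma 10 is a standard type of concentration bound, and its proof uses truncation in the manner of Fuk and Nagaev [9]. In Hilbert spaces, Li and Werner [10] obtain rates without logarithmic loss for a related rule, and Jahn [11, Example 3.1] examines balancing for exponentially decaying singular values.

Section 2 fixes the assumptions. Section 3 treats metric spaces and Section 4 proves the main theorem. Section 5, which is not needed for that proof, contains the lower bounds and counterexamples.

## 2 Assumptions

### 2.1 Preliminaries and Notation

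Let $(\mathcal X,d)$ be a metric space containing the solution $x$, the noise-free regularized solutions $x_n^0$ and their noisy versions $x_n^\delta$, $n\ge1$. Put
$$e_n=d(x_n^0,x_n^\delta).$$
The letter $C$ denotes positive constants that may change from line to line. They do not depend on $\delta$, $N$ or the threshold $\kappa$.

### 2.2 Smoothness and Noise Behavior

The first two assumptions are those of [5] and are in force throughout.

**Assumption 1** (Approximation Error). *There is a continuous nonincreasing function $\psi$ on $[1,\infty)$, with $\psi(1)>0$ and limit $0$, such that*
$$d(x,x_n^0)\le\psi(n). \tag{3}$$

**Assumption 2** (Stochastic Error). *Fix $k>0$. There are a continuous positive function $\rho$ on $[1,\infty)$, decreasing to $0$, and a constant $C_{\rm speed}>0$ such that $\rho(n+1)\ge C_{\rm speed}\,\rho(n)$ and*
$$\mathbb E e_n^k\le s_n^k,\qquad s_n:=\delta/\rho(n). \tag{4}$$

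**Definition 3** (Optimal Rate and Parameter). For $\varepsilon>0$ let
$$r(\varepsilon)=\min_{t\ge1}\max\Big\{\psi(t),\frac{\varepsilon}{\rho(t)}\Big\},\qquad n_{\rm opt}(\varepsilon)=\min\Big\{n\in\mathbb N:\psi(n)\le\frac{\varepsilon}{\rho(n)}\Big\}.$$

For $\varepsilon\le\psi(1)\rho(1)$ the two graphs cross, and $r(\varepsilon)=\psi((\psi\rho)^{-1}(\varepsilon))$ is the function OptRate of [5]. By its definition, $r$ is nondecreasing, tends to $0$ at $0$, and satisfies
$$r(\delta)\ge s_1,\qquad r(\kappa\delta)\le\kappa\, r(\delta)\quad(\kappa\ge1). \tag{5}$$

The last assumption, also from [5], is used only in Theorem 9.

**Assumption 4** (Exponential Bound). *We have $N\ge n_{\rm opt}(\delta)$, and there are $\tilde c,\beta>0$ and $f=f(n_{\rm opt},N)\ge0$ such that $\Xi=\max_{n_{\rm opt}(\delta)\le m\le N}e_m/s_m$ satisfies*
$$\mathbb P\{\Xi>\tau\}\le f\exp(-2\tilde c\tau^\beta)\qquad(\tau\ge1). \tag{6}$$

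## 3 Rates

### 3.1 Optimal Rate

**Lemma 5.** *For $n=n_{\rm opt}(\varepsilon)$ we have $r(\varepsilon)\le\varepsilon/\rho(n)\le r(\varepsilon)/C_{\rm speed}$.*

*Proof.* For the first inequality take $t=n$ in Definition 3. The second is clear if $n=1$. Otherwise $\psi(t)>\varepsilon/\rho(n-1)$ for $t\le n-1$, and $\varepsilon/\rho(t)\ge\varepsilon/\rho(n-1)$ for $t\ge n-1$. Hence $r(\varepsilon)\ge\varepsilon/\rho(n-1)\ge C_{\rm speed}\,\varepsilon/\rho(n)$. ∎

### 3.2 Balancing Principle

**Definition 6** (Look-Ahead and Stopping Index). Let $0<h_1\le\dots\le h_N$ and $1<\sigma\le\infty$. Let $L(j)$ be the first $m\le N$ with $h_m>\sigma h_j$, or $N$ if there is none. An index $j$ *passes* if
$$d(x_j^\delta,x_m^\delta)\le4h_m\qquad\text{for all } j<m\le L(j).$$
The stopping index $\hat n$ is the least index such that $\hat n,\dots,N$ all pass. We write $\hat x=x_{\hat n}^\delta$.

**Remark 7.** Unless stated otherwise, $h_m=\kappa s_m$. Then $\hat n$ is the index $n_{N,\sigma,\kappa}$ of [5]. A misprinted argument in formula (7) of [5] is read as in [12, Definition 2.4].

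**Lemma 8** (Balancing Lemma). *Take any thresholds as in Definition 6. Let $n\le N$ satisfy $d(x,x_m^0)\le h_n$ for all $m\ge n$. Then, for every realization of the noise,*
$$d(x,\hat x)\le\Big(10+\frac4{\sigma-1}\Big)h_n+R,\qquad R=\max_{n\le m\le N}e_m\mathbf 1\{e_m>h_m\}. \tag{7}$$

*Proof.* Note that $e_m\le\max\{h_m,R\}$ for $n\le m\le N$.

Suppose $\hat n>n$. Then $j=\hat n-1\ge n$ does not pass, so for some $m\ge\hat n$,
$$4h_m<d(x_j^\delta,x_m^\delta)\le 2h_n+e_j+e_m .$$
One of $e_j,e_m$ therefore exceeds $h_m\ge h_j$, which gives $R>h_m\ge h_{\hat n}$. Hence $e_{\hat n}\le R$ and $d(x,\hat x)\le h_n+R$.

Suppose $\hat n\le n$. Go from $\hat n$ to $n$ by steps $j\mapsto\min\{L(j),n\}$. A step ending at $m$ moves the approximation by at most $4h_m$, and every step before the last multiplies $h$ by more than $\sigma$. Summing backwards,
$$d(\hat x,x_n^\delta)\le4h_n+4h_n(1+\sigma^{-1}+\sigma^{-2}+\cdots).$$
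Now add $d(x,x_n^\delta)\le2h_n+R$. ∎

To take expectations we use the following formula. Let $W\ge0$ satisfy $\mathbb P\{W>\tau\}\le Fe^{-2a\tau^\beta}$ for $\tau\ge t$. Since $2\max\{u,t\}^\beta\ge u^\beta+t^\beta$,
$$\mathbb E\,W^k\mathbf 1\{W>t\}=\int_0^\infty ku^{k-1}\,\mathbb P\{W>\max\{u,t\}\}\,du\le F\,\Gamma(1+k/\beta)\,a^{-k/\beta}e^{-at^\beta}. \tag{8}$$

**Theorem 9.** *Under Assumptions 1, 2 and 4, for $\kappa\ge1$,*
$$\mathbb E\,d(x,\hat x)^k\le C\kappa^kr(\delta)^k+Cf\,s_N^k\exp(-\tilde c\kappa^\beta).$$

*Proof.* Apply Lemma 8 with $n=n_{\rm opt}(\delta)$. Lemma 5 bounds $h_n$. Moreover $R\le s_N\Xi\,\mathbf 1\{\Xi>\kappa\}$, so (6) and (8) bound $\mathbb ER^k$. ∎

This is Lemma 14 of [5]. When $s_N\le1$ it gives Theorem 15 of [5].

## 4 The Lepskij Balancing Principle in $l^p$ Spaces

### 4.1 Regularization Operators and Noise Model

Let $Ax=\sum_j\lambda_j\langle x,u_j\rangle v_j$ be the singular value decomposition of $A$, with $\lambda_1\ge\lambda_2\ge\dots>0$. For Gaussian white noise the variables $Z_j=\langle\xi,v_j\rangle$ are independent and $\mathcal N(0,1)$. Spectral cut-off gives
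$$x_n^0=\sum_{j\le n}\langle x,u_j\rangle u_j,\qquad x_n^\delta=x_n^0+\sum_{j\le n}w_jZ_ju_j,\qquad w_j=\delta/\lambda_j .$$

### 4.2 Norms and Expectations

Fix $0<p<\infty$ and let $\|x\|_p=(\sum_j|\langle x,u_j\rangle|^p)^{1/p}$. Assumptions 1 and 2 and Definition 6 now refer to the distance $\|\cdot-\cdot\|_p$, also when $p<1$. Put
$$q=\max\{p,2\},\qquad V_m=\Big(\sum_{j\le m}w_j^p\Big)^{1/p},\qquad D_m=(V_m/w_m)^{2p/q}\ge1,$$
and $V_0=0$. For fixed $m$ and $\alpha_j=(w_j/V_m)^p$ we have
$$\Big(\frac{e_m}{V_m}\Big)^p=\sum_{j\le m}\alpha_j|Z_j|^p,\qquad\sum_{j\le m}\alpha_j=1,\qquad\alpha_j\le\alpha_m=D_m^{-q/2}. \tag{9}$$

By Jensen's inequality, used twice, $e_m/V_m\ge\exp(\sum_j\alpha_j\ln|Z_j|)$ and $\mathbb E(e_m/V_m)^k\ge\exp(k\,\mathbb E\ln|Z_1|)$. Since $\mathbb E\ln|Z_1|=-0.635\ldots>-\ln2$, (4) implies
$$V_m\le2s_m. \tag{10}$$

As in [5], we take $N=\rho^{-1}(\delta)$, rounded down. Then $s_N\le1$ and $V_N\le2$. By Lemma 5, $n_{\rm opt}(\delta)\le N$ as soon as $r(\delta)\le C_{\rm speed}$.

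### 4.3 Probabilities

**Lemma 10.** *Let $t_0=(2\,\mathbb E|Z_1|^qe^{Z_1^2/4})^{1/q}$, so that $1\le t_0<\infty$. For all $m$ and all $t\ge t_0$,*
$$\mathbb P\{e_m>tV_m\}\le\exp(-D_mt^2/8).$$

*Proof.* Put $Y_j=\min\{1,\alpha_j|Z_j/t|^q\}$ and $a=D_mt^2/4$. If $e_m>tV_m$, then $\sum_j\alpha_j|Z_j|^q>t^q$ by (9) and $q\ge p$, and so $\sum_jY_j\ge1$. Also $aY_j\le aY_j^{2/q}\le Z_j^2/4$ by (9). Using $e^y\le1+ye^y$ we get
$$\mathbb Ee^{aY_j}\le1+a\alpha_jt^{-q}\,\mathbb E|Z_j|^qe^{Z_j^2/4}\le e^{a\alpha_j/2}.$$
Independence and Markov's inequality give $\mathbb P\{\sum_jY_j\ge1\}\le e^{-a}e^{a/2}$. ∎

We can now prove the main theorem. Write
$$T(z)=\sum_{m=1}^NV_m^k\,e^{-zD_m}.$$

**Theorem 11.** *Let Assumptions 1 and 2 hold, with $0<p<\infty$ and $1<\sigma\le\infty$. There are $\kappa_0,c,\mu>0$, depending only on $p$ and $k$, such that for $\kappa\ge\kappa_0$ and $r(\delta)\le C_{\rm speed}$,*
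$$\mathbb E\|x-\hat x\|_p^k\le C\big(r(\kappa\delta)^k+T(c\kappa^2)\big). \tag{11}$$
*Suppose in addition that one of the following holds:*

(a) *(doubling) there is $\eta>0$ with $\lambda_{2j}\ge\eta\lambda_j$ for all $j$;*

(b) $\kappa^2\ge\mu\ln(1/r(\delta))$.

*Then*
$$\mathbb E\|x-\hat x\|_p^k\le C\,r(\kappa\delta)^k\le C\kappa^kr(\delta)^k. \tag{12}$$
*The constant $C$ depends only on $p,k,\sigma,C_{\rm speed}$, and in case (a) on $\eta$.*

*Proof.* Let $\theta=\min\{1,p\}$ and $b=4^{1-1/\theta}\le1$; for $p\ge1$ both equal $1$. Then $\|\cdot-\cdot\|_p^\theta$ is a metric. With this metric, the thresholds $h_m=(b\kappa s_m)^\theta$ and the look-ahead parameter $\sigma^\theta$, Definition 6 produces the same $\hat n$, because $4h_m=(4\kappa s_m)^\theta$.

Put $\kappa_0=2t_0/b$. Then $b\kappa\ge1$, so $n=n_{\rm opt}(b\kappa\delta)\le n_{\rm opt}(\delta)\le N$. Lemma 8 for this $n$, together with Lemma 5 and (10), gives
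$$\|x-\hat x\|_p^k\le C\,r(\kappa\delta)^k+C\sum_{m=1}^Ne_m^k\,\mathbf 1\{e_m/V_m>b\kappa/2\}.$$
By Lemma 10, formula (8) applies to $W=e_m/V_m$ with $F=1$, $\beta=2$, $t=b\kappa/2$ and $a=D_m/16\ge1/16$. This proves (11) with $c=b^2/64$.

In view of (5), it remains to show $T(c\kappa^2)\le Cr(\delta)^k$ in each of the two cases.

(a) We have $w_j\ge\eta w_m$ for $m/2\le j\le m$. Hence $D_m\ge(\eta^pm/2)^{2/q}$ and, by iteration, $V_m\le Cm^\nu V_1$ with $\nu=1/p+\log_2(1/\eta)$. So $T(c\kappa^2)$ is at most $V_1^k$ times a fixed convergent series. Finally $V_1\le2r(\delta)$ by (10) and (5).

(b) We have $\kappa^2D_m\ge(\kappa^2+D_m)/2$, and
$$e^{-cD_m/2}\le CD_m^{-q/2}=C\big(1-(V_{m-1}/V_m)^p\big)\le C\big(1-(V_{m-1}/V_m)^k\big),$$
where we used $1-y^p\le\max\{1,p/k\}(1-y^k)$ on $[0,1]$. The sum therefore telescopes:
$$T(c\kappa^2)\le Ce^{-c\kappa^2/2}\sum_{m=1}^N(V_m^k-V_{m-1}^k)\le Ce^{-c\kappa^2/2}.$$
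Take $\mu=2k/c$. ∎

Condition (a) holds in particular if $\lambda_j\asymp j^{-\gamma}$ for some $\gamma>0$. The constant threshold $\kappa_0$ then gives the optimal rate with no logarithmic loss.

**Corollary 12** (Corrected Form of [5, Theorem 20]). *Let Assumptions 1 and 2 hold, and consider the condition*
$$r(\kappa\delta)=O\big(r(\delta)\ln(1/r(\delta))\big)\qquad(\delta\to0). \tag{13}$$
*The bound (2) holds for all sufficiently small $\delta$ in each of the following cases:*

(i) *$\kappa=\kappa_N=2C_k^{1/k}\sqrt{\ln2N}$, and the doubling condition and (13) hold;*

(ii) *$\kappa=\sqrt{2\mu\ln(1/\delta)}$, and (13) holds;*

(iii) *$\kappa\ge\sqrt{\mu\ln(1/r(\delta))}$ and $\kappa=O(\ln(1/r(\delta)))$.*

*In (i) and (ii), condition (13) is automatic if $r(\delta)=O(\delta^\nu)$ or $r(\delta)\asymp(\ln(1/\delta))^{-\nu}$ for some $\nu>0$.*

*Proof.* In each case $\kappa\to\infty$ and (12) applies. In (ii), condition (b) holds because $r(\delta)\ge s_1\ge\delta^2$ for small $\delta$. This gives (2).

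For the last statement, $N^{1/p}\delta/\lambda_1\le V_N\le2$ shows that the thresholds in (i) and (ii) are both $O(\sqrt{\ln(1/\delta)})$. For Hölder rates (13) then follows from (5). For logarithmic rates it follows from $\ln(1/(\kappa\delta))\sim\ln(1/\delta)$. ∎

The thresholds in (i) and (ii) use no information about $x$. Case (iii) restricts neither the operator nor the rate beyond Assumptions 1 and 2, but it requires rough knowledge of $\ln r(\delta)$.

## 5 Lower Bounds

### 5.1 Sharpness

In this section $k=p\ge2$, the threshold is $\kappa=\kappa_N$, and (4) holds with equality. Thus $s_m=C_p^{1/p}V_m$ with $C_p\ge1$, and $D_m=(V_m/w_m)^2$. Put $c'=16C_p^{2/p}$.

**Proposition 13.** *In this setting the following hold.*

(a) *For every $x$, $\ \mathbb E\|x-\hat x\|_p^p\ge C^{-1}T(c'\kappa^2)$.*

(b) *If $2\le n\le N$ and $\|x-x_{n-1}^0\|_p\le\kappa s_n$, then $\mathbb E\|x-\hat x\|_p^p\ge\frac12\|x-x_{n-1}^0\|_p^p$.*

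(c) *For small $\delta$, with the supremum taken over all $x$ satisfying (3),*
$$\sup_x\mathbb E\|x-\hat x\|_p^p\ge C^{-1}\big(r(\kappa\delta)^p+T(c'\kappa^2)\big).$$

*Proof.* (a) Choose $\epsilon_m=\pm1$ with $\epsilon_m\langle x,u_m\rangle\ge0$, and consider the event $\epsilon_mw_mZ_m>4\kappa s_m$. On it $\hat n\ge m$: this is trivial for $m=1$, and otherwise $m-1$ fails its comparison with $m$. The $m$-th coordinate of $\hat x-x$ is then $w_mZ_m$, whose modulus exceeds $V_m$. The event has probability at least $C^{-1}e^{-c'\kappa^2D_m}$, because $\mathbb P\{Z_1>t\}\ge C^{-1}e^{-t^2}$ for $t\ge0$. Sum over the coordinates $m\le N$.

(b) The event $\max_{j\le N}|Z_j|\le\kappa$ has probability at least $1-2Ne^{-\kappa^2/2}\ge1/2$. On it, for $n-1\le j<m\le N$,
$$\|x_m^\delta-x_j^\delta\|_p\le\|x-x_{n-1}^0\|_p+e_m\le2\kappa s_m .$$
Hence $\hat n\le n-1$ and $\|x-\hat x\|_p\ge\|x-x_{n-1}^0\|_p$.

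(c) Let $n=n_{\rm opt}(\kappa\delta)$. Since $\kappa\delta\to0$, we have $2\le n\le N$ for small $\delta$. Taking $t=n-1$ and $t=n$ in Definition 3 gives $r(\kappa\delta)\le\min\{\psi(n-1),\kappa s_n\}$. So $x=r(\kappa\delta)u_n$ satisfies (3), and both (a) and (b) apply to it. ∎

Thus in this setting (11) is sharp, apart from the values of $C$ and $c$. In particular, (13) is necessary for (2) to hold uniformly over the solutions satisfying (3).

### 5.2 Counterexamples

In both examples $k=p=2$ and Assumptions 1 and 2 hold. The operator and the solution are fixed, so (2) fails even if its constant may depend on them.

**Example 14** (The doubling condition cannot be omitted from Corollary 12(i)). Let $\lambda_j=\langle x,u_j\rangle=e^{-j}$ and $\psi(t)=e^{-t}$. Then $\rho(n)\asymp e^{-n}$ and $r(\delta)\asymp\delta^{1/2}$, so (13) holds. Moreover $N\asymp\ln(1/\delta)$, $V_N\asymp1$ and $D_N\le2$. The term $m=N$ in Proposition 13(a) gives
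$$\mathbb E\|x-\hat x\|_2^2\ge C^{-1}(2N)^{-128}\asymp(\ln(1/\delta))^{-128}.$$
The right side of (2) is of the smaller order $\delta\ln^2(1/\delta)$.

**Example 15** (Condition (13) cannot be omitted from Corollary 12(i)). Let $\lambda_j=1/j$ and
$$a_i=2^{-2^i},\qquad n_i=\lceil\exp(a_i^{-2})\rceil,\qquad x=\sum_{i\ge1}a_iu_{n_i}.$$
Take $\psi(n)=(1+1/n)\|x-x_n^0\|_2$, interpolated linearly, and consider the noise levels $\delta_i=\psi(n_i)\rho(n_i)\to0$. Since $a_{i+1}=a_i^2$,
$$r(\delta_i)=s_{n_i}=\psi(n_i)\in[a_i^2,4a_i^2].$$
In particular $s_{n_i}\le1$, so $N\ge n_i$ and $\kappa\ge2/a_i$. Therefore
$$a_i\le\|x-x^0_{n_i-1}\|_2\le2a_i\le\kappa s_{n_i}.$$
Proposition 13(b) gives $\mathbb E\|x-\hat x\|_2^2\ge a_i^2/2\ge r(\delta_i)/8$. The right side of (2) is of the smaller order $r(\delta_i)^2\ln^2(1/r(\delta_i))$.
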